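# Finite reactive games: A formula for the minimax regret and transcendental regret exponents

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a reactive environment, a learner is compared with the hypothetical performance of a decision that is followed without interruption. We ask how fast the optimal regret of this kind grows with the horizon $T$. We consider finite partial observation games in which the cost depends on the last two decisions: changing the arm costs a fee, and one unit of a good may be stored from one round to the next. Under a linear separation condition, we determine the minimax regret of every such game up to logarithmic factors. Apart from trivial and unlearnable games, it is $\min_h\{T/h^2+h^2+h^4\nu(h)\}$, where $\nu(h)$ is the value of an extremal problem for analytic matrix functions with positive real part. We solve this problem for a family of games with four arms and eight outcomes, indexed by an angle $\psi\in[0,\pi/2]$. Their regret exponent is $(3\pi+2\psi)/(5\pi+2\psi)$. Thus games of one fixed size have a continuum of regret exponents, and a game with small integer costs has a transcendental one.

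*Keywords:* Reactive environments; Policy regret; Partial observations; Switching costs; Minimax rates

## 1. Introduction

Online learning problems are commonly sorted by the exponent with which their optimal regret grows in the horizon $T$. For the nonstochastic bandit this exponent is $\frac12$ [3]. If observations have to be paid for, it can be $\frac23$. The classification theorem of partial monitoring [5] says that finite games allow little else. Whatever the cost and feedback matrices are, the exponent is one of $0,\frac12,\frac23,1$.

These results concern costs that do not depend on the learner's earlier decisions. In a *reactive* environment they do. The learner should then be compared with what a decision would have cost had it been followed throughout. Poland [15] calls this the *hypothetical performance* and obtains regret of order $T^{4/5}$ relative to it. He also asks what optimal learning means in reactive settings.

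We study the quantitative side of that question. The answer is of a different nature than in the non-reactive case, even if the environment remembers only one decision.

### 1.1. Results of this work

In a *game with storage*, each of finitely many arms has a cost, a signal and a price. All three are known functions of an outcome chosen by the adversary. The learner pays the cost of its arm, observes only the signal of that arm, and pays a unit fee when it changes arms. It may also buy one unit at the arm's price and sell it in a later round.

Two linear algebraic conditions are defined in Section 2.2. *Observability* is the usual global observability of partial monitoring. *Separation* says that the difference between the costs of two competing arms is not a linear combination of prices and signal functions of the arms at which one can trade. The same section defines a function $\nu(h)$. It measures how much an adversary can disturb a comparison of arms that lasts $h$ rounds, if the signals of an arm must not predict its prices. The symbol $\tilde\Theta$ hides powers of $\log T$ and constants depending on the game.

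**Theorem 1.** *Consider a game with storage. If some arm has the least cost for every outcome, the minimax regret is $O(1)$. If the game is not observable, it is $\Theta(T)$. For every other separated game it is $\tilde\Theta(\rho_T)$, where*
$$\rho_T=\min_{h=1,2,\dots}\Big\{\frac{T}{h^2}+h^2+h^4\nu(h)\Big\}.$$

To read the formula, suppose that two arms differ by $h^{-2}$ per round. Ignoring the difference costs $T/h^2$. Detecting it takes about $h^4\nu(h)$ comparisons, each with a bounded number of fees.

The formula produces rates that no finite list can contain. Let $G_\psi$ be the following game with outcomes $(y^1,y^2,y^*)\in\{-1,1\}^3$.

| Arm | Cost | Signal | Price |
|---|---|---|---|
| 1 | $y^1$ | $y^1$ | $y^1\cos\psi+y^2\sin\psi$ |
| 2 | $y^1$ | $y^2$ | $-y^1\sin\psi+y^2\cos\psi$ |
| 3 | $y^1$ | $y^1+y^2$ | the sum of the two prices above |
| 4 | $y^*$ | $y^*$ | $0$ |

**Theorem 2.** *For $0\le\psi\le\pi/2$, the minimax regret of $G_\psi$ is*
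$$\tilde\Theta\Big(T^{\frac{3\pi+2\psi}{5\pi+2\psi}}\Big).$$
*In particular, every real number in $[\frac35,\frac23]$ is the regret exponent of a game with four arms and eight outcomes. If the first three prices are $y^1+2y^2$, $y^2-2y^1$ and $3y^2-y^1$, then all costs are integers, and the exponent is the transcendental number*
$$\frac{3\pi+2\arctan2}{5\pi+2\arctan2}=0.6494\ldots$$

The mechanism is as follows. The adversary hides the better arm behind fluctuations of the outcomes. A learner with storage can profit from those fluctuations that make prices predictable. In $G_\psi$, unpredictability forces the generating function of the covariances to take its values in a sector of half-angle $\psi$. The growth of an analytic map into a sector is limited by the angle, and this gives the exponent.

Two difficulties have to be overcome. For the upper bound, an arbitrary outcome sequence that permits only little profit must be compared with a stationary process that permits none (Lemma 8). For the lower bound, the learner can carry information from one arm to another, and we must show that this information is worth less than the fee (Lemma 11).

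### 1.2. Motivation

A fee for changing the decision and a way of moving an expense to a cheaper round are two elementary ways in which past actions affect present costs. They occur together whenever a buyer chooses among suppliers and keeps an inventory. Both are as mild as reactivity can be, since every constant decision recovers after a single step.

Theorem 2 therefore restricts every general theory of reactive environments that includes these games. The optimal rate is not determined by finitely many observability and adjacency conditions. Nor is the exponent a semialgebraic function of the cost table.

### 1.3. Related work

Expert algorithms for reactive environments were introduced by de Farias and Megiddo [7] and simplified in [15]. Arora, Dekel and Tewari [2] call hypothetical regret *policy regret* and prove the bound $\tilde O(T^{2/3})$ for bandits with bounded memory. Dekel, Ding, Koren and Peres [8] match this exponent with switching costs. From them we take the idea of hiding a small gap behind noise on all time scales. Their composite losses [9] give further examples with exponents $\frac12$ and $\frac23$.

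The closest recent results are the exact logarithmic factor for bandits with switching costs, due to Gan [12], and the characterization of all feedback graphs with switching costs by Cesa-Bianchi et al. [6]. The idea that a learner can recover the price of its observations from temporal correlations belongs to this line of work; compare Lemma 7 with the detours in [12]. Our condition for $\nu=0$ is a partial monitoring counterpart of the observing endpoints in [6].

We use the geometry of neighbouring arms from [5]. Combining local learners through a stationary distribution is due, in this context, to Foster and Rakhlin [11].

Lattimore [14] obtains every exponent in $[\frac12,1]$ with *infinitely* many outcomes, and the exponent $\frac47$ for a finite game with Rustichini's notion of regret. Feige, Koren and Tennenholtz [10] find regret $T/\mathrm{polylog}\,T$ against stateful policies. We know of no earlier finite game with an irrational regret exponent.

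That asymmetry in time limits long-range dependence is known for multivariate fractional Brownian motion [1]. This suggested the games $G_\psi$.

### 1.4. Adaptive and oblivious adversaries

The outcomes are fixed before the game starts. The costs nevertheless react to the learner, because they depend on its previous decision. In the terminology of [2], the adversary is adaptive with memory one. Without a restriction of this sort, hypothetical regret is linear [2].

We bound the expected regret and assume that the horizon is known.

### 1.5. Discussion

Theorem 1 does not cover all games with bounded memory. Separation is used only for the upper bound, and we do not know the correct formula without it. We have not optimized the logarithmic factors. The learner's parameters come from a minimax argument, and we make no claim about computational efficiency.

The continuum in Theorem 2 depends on partial observation of the prices. If each arm shows its own price, only three exponents remain in the last case of Theorem 1 (Corollary 15).

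Finally, we do not know whether $\log\nu(h)/\log h$ converges whenever $\nu>0$. By Corollary 14, this includes a question about analytic functions with values in an arbitrary linear space of matrices.

## 2. Games with storage

### 2.1. Notation

Functions on the finite outcome set $Y$ are vectors in $\mathbb R^Y$ with the Euclidean inner product. We write $\mathbf 1$ for the constant function, $\delta_y$ for a unit vector and $\Pi_U$ for the orthogonal projection onto $U$. A matrix $B$ is *on* $U$ if $B=\Pi_UB\Pi_U$. We put $\operatorname{Her}B=(B+B^*)/2$ and denote the semidefinite order by $\preceq$. Constants $c,C>0$ depend only on the game and may change from line to line. The relation $a\asymp b$ means $cb\le a\le Cb$.

All Gaussian sequences are centred. For a stationary Gaussian vector sequence $X$, let $R(n)=\mathbf E X_nX_0^\top$. With $\varrho=\frac{h-1}{h+1}$, the moving average $(1-\varrho)\sum_{n\ge0}\varrho^nX_{-n}$ has covariance matrix
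$$\Sigma_h(X)=\frac1h\sum_{n\in\mathbb Z}\varrho^{|n|}R(n).$$

We need two classical facts. The first is *Herglotz's theorem*, a form of the spectral representation [13]. Real matrices $R(0)=R(0)^\top,R(1),R(2),\dots$ are the covariances of a stationary Gaussian sequence if and only if
$$R(0)+2\sum_{n\ge1}R(n)z^n$$
converges and has positive semidefinite Hermitian part for $|z|<1$. Adding a constant real antisymmetric matrix does not affect this. If the series is analytic across the unit circle, its Hermitian part at $e^{\mathrm i\omega}$ is the spectral density $\sum_{n\in\mathbb Z} R(n)e^{\mathrm in\omega}$.

Substituting $z=\frac{1-w}{1+w}$ turns the series into a function $\Psi$ on $\mathbb H=\{\operatorname{Re}w>0\}$ with
$$R(0)=\operatorname{Her}\Psi(1),\qquad \Sigma_h(X)=\tfrac1h\operatorname{Her}\Psi(\tfrac1h).\tag{1}$$

The second fact is *Harnack's inequality*. If $\Psi$ is analytic on $\mathbb H$ and $\operatorname{Her}\Psi\succeq0$, then
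$$\operatorname{Her}\Psi(w')\preceq\frac{(|w|+|w'|)^2}{\operatorname{Re}w\,\operatorname{Re}w'}\operatorname{Her}\Psi(w).\tag{2}$$
For real $w,w'$, the factor may be replaced by $\max(w/w',w'/w)$. Both statements follow from the scalar inequality applied to $\operatorname{Re}x^*\Psi x$.

### 2.2. The game

There are $K$ arms. Arm $r$ has a cost $\ell_r\in\mathbb R^Y$, a price $m_r\in\mathbb R^Y$ and a signal function $\Phi_r$ on $Y$. The protocol is the following, with $r_0=r_1$ and $b_0=0$.

> The adversary fixes $y_1,\dots,y_T\in Y$. Then, for $t=1,\dots,T$:
>
> 1. The learner selects an arm $r_t$ and a stock $b_t\in\{0,1\}$.
> 2. It incurs $c_t=\ell_{r_t}(y_t)+1_{r_t\ne r_{t-1}}+b_tm_{r_t}(y_t)-b_{t-1}m_{r_{t-1}}(y_t)$.
> 3. It observes only $\Phi_{r_t}(y_t)$.

Up to $O(1)$, the total cost consists of the arm costs and the fees, minus the *trading profit*
$$\sum_{t<T}b_t\big(m_{r_t}(y_{t+1})-m_{r_t}(y_t)\big).$$
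A constant decision $(r,b)$ has hypothetical cost $\ell_r(y_t)$ after one step. Accordingly, the minimax regret is
$$\Delta_T^*=\inf_{\text{learner}}\ \max_{y_1,\dots,y_T}\Big(\mathbf E\sum_tc_t-\min_r\sum_t\ell_r(y_t)\Big).$$

Consider the polyhedron $\operatorname{conv}\{\ell_r\}+\mathbb R_+^Y$. Choose one arm for each of its vertices and number these arms $1,\dots,K_0$. Two of them are *neighbours*, written $i\sim j$, if $[\ell_i,\ell_j]$ is an edge. The tangent cone at a vertex is generated by the edge directions, and unbounded edges have directions in $\mathbb R_+^Y$. Hence
$$\langle\ell_i-\ell_r,z\rangle\le C\sum_{j\sim i}\langle\ell_i-\ell_j,z\rangle^+\qquad(i\le K_0,\ r\le K,\ z\in\mathbb R_+^Y).\tag{3}$$

For a pair of neighbours we use the notation
$$d=\ell_i-\ell_j,\qquad A=\{r:\ell_r\in[\ell_i,\ell_j]\},\qquad V=\{\mathbf 1,d\}^\perp.$$
The edge is bounded, so it is exposed by a strictly positive probability vector $q$. Exactly the arms in $A$ minimize $\langle\ell_r,q\rangle$. In particular, $\langle d,q\rangle=0$ and $d$ is not constant.

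Let $O_r\subseteq\mathbb R^Y$ be the space of functions of the signal $\Phi_r$. Call $r$ a *trading arm* if $m_r\ne0$.

**Definition 3.**

(i) The game is *observable* if $d\in\sum_{r\le K}O_r$ for every pair of neighbours.

(ii) It is *separated* if, for every pair, $d$ lies outside the span of the spaces $O_r$ and the prices $m_r$ of the trading arms in $A$.

(iii) A stationary Gaussian sequence $X$ in $V$ is *admissible* for the pair if $\mathbf E\|X_0\|^2\le1$ and
$$\mathbf E\,\langle m_r,X_n\rangle\langle o,X_0\rangle=0\qquad(n\ge1,\ r\in A,\ o\in O_r).\tag{4}$$

(iv) For $\Sigma\succeq0$, let
$$\mathcal V(\Sigma)=\min_{f_r\in O_r}\Big\{\sum_{r\in A}f_r^\top\Sigma f_r+\Big\|d-\sum_{r\in A}f_r\Big\|^2\Big\}.$$
Let $\nu_{ij}(h)$ be the supremum of $\mathcal V(\Sigma_h(X))$ over admissible $X$, and put $\nu(h)=\max_{i\sim j}\nu_{ij}(h)$.

Through (1), admissible sequences correspond to *admissible functions*. These are the analytic functions $\Psi$ from $\mathbb H$ to the complex matrices on $V$ that are real on the real axis, satisfy $\operatorname{Her}\Psi\succeq0$ and $\operatorname{tr}\Psi(1)\le1$, and make $m_r^\top\Psi(w)o$ constant for all $r\in A$, $o\in O_r$.

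**Proposition 4.** *The function $h^2\nu_{ij}(h)$ is nondecreasing. If $d\in O_r$ for some $r\in A$, then $\nu_{ij}=0$. Otherwise $c/h\le\nu_{ij}(h)\le C$.*

**Proof.** By (1) and Harnack's inequality, $h^2\Sigma_h(X)$ is nondecreasing. The function $\mathcal V$ is monotone and satisfies $\mathcal V(a\Sigma)\le a\mathcal V(\Sigma)$ for $a\ge1$. This gives the first claim. For the second, take $f_r=d$ and note that $\Sigma_h(X)d=0$.

For the third, $\mathcal V\le\|d\|^2$. Independent vectors with covariance $\Pi_V/|Y|$ are admissible and have $\Sigma_h=\Pi_V/(h|Y|)$. It remains to see that $\mathcal V(\Pi_V)>0$. Otherwise $d=\sum f_r$ with $f_r\in O_r\cap\operatorname{span}(\mathbf 1,d)=\operatorname{span}(\mathbf 1)$, which is impossible. □

### 2.3. The algorithm

For the rest of Section 2, the game is observable and separated. The algorithm compares neighbours by procedures that pay for their own variance.

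Fix a pair $i\sim j$ and an interval $I$ of $l$ rounds. Consider a way of playing $I$ that starts and ends with empty stock. Its *gain* is
$$\tfrac12\sum_{t\in I}(\ell_i+\ell_j)(y_t)-\mathbf E\sum_{t\in I}c_t.$$

**Definition 5.** Let $\gamma\ge1$. A *$\gamma$-duel* plays $I$ in this way and returns a number $\hat D$ such that, for all outcomes,
$$\mathbf E\hat D=\sum_{t\in I}d(y_t),\qquad|\hat D|\le\gamma l,\qquad\text{gain}\ge\frac{\mathbf E\hat D^2}{\gamma l}-C.$$

A $\gamma$-duel is also a duel for every larger $\gamma$. The algorithm has an epoch length $L$ and a learning rate $\eta$. It keeps a score $U_{ij}$, initially zero, for each ordered pair of neighbours.

> **Algorithm Duels.** In each epoch of $L$ rounds:
>
> 1. Put $\pi_{ij}=1/(1+e^{-\eta U_{ij}})$ and $\theta_{ij}=\max(\pi_{ij},1/L)$.
> 2. Let $p$ be a stationary distribution of the Markov chain with transition rates $\theta_{ij}$.
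> 3. Draw $i$ from $p$ and $j$ uniformly from $\{1,\dots,K_0\}$. Play $i$ with empty stock, except during the duel in step 5.
> 4. If $j\sim i$, split the epoch into $\lfloor1/\theta_{ij}\rfloor$ nearly equal intervals. Select each with probability $\theta_{ij}$, and none with the remaining probability.
> 5. Play the duel for $(i,j)$ on the selected interval, and add $\hat D/\theta_{ij}$ to $U_{ij}$.

The intervals in step 4 have length at most $3\theta_{ij}L$.

### 2.4. Analysis

**Lemma 6.** *Suppose that all pairs have $\gamma$-duels of all lengths up to $L$. For $\eta=c/(\gamma L)$ with $c$ small enough, the regret of Duels is at most $C(\gamma L+T/L)$.*

**Proof.** An incomplete last epoch contributes at most $CL$. Fix a complete epoch and condition on the preceding ones. Let $z\in\mathbb R_+^Y$ count its outcomes, and let $g_{ij}$ be the increment of $U_{ij}$. Then
$$\mathbf Eg_{ij}=\frac{p_i}{K_0}\langle\ell_i-\ell_j,z\rangle,\qquad|g_{ij}|\le3\gamma L.$$
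Stationarity of $p$ gives
$$\sum_{i\sim j}p_i\theta_{ij}(\ell_i-\ell_j)=0.\tag{5}$$

During a duel, the cost $\ell_i$ is replaced by $\frac12(\ell_i+\ell_j)$ and the gain is subtracted. By (5), the replacement has no effect in expectation. Moreover, $\hat D^2/(\gamma l)\ge\theta_{ij}g_{ij}^2/(3\gamma L)$. The expected cost of the epoch is therefore at most
$$\sum_ip_i\langle\ell_i,z\rangle+C-\frac1{3\gamma L}\mathbf E\sum_{i\sim j}\theta_{ij}g_{ij}^2.\tag{6}$$

Let $\phi(U)=\eta^{-1}\ln(1+e^{\eta U})\ge U^+$. Since $\eta|g_{ij}|\le1$,
$$\phi(U_{ij}+g_{ij})-\phi(U_{ij})=\eta^{-1}\ln\big(1+\pi_{ij}(e^{\eta g_{ij}}-1)\big)\le\pi_{ij}g_{ij}+\eta\theta_{ij}g_{ij}^2.$$
By (5) and $|\pi_{ij}-\theta_{ij}|\le1/L$, we have $\sum\pi_{ij}\mathbf Eg_{ij}\le C$. Let $Q$ be the expected sum of $\theta_{ij}g_{ij}^2$ over all pairs and epochs. The final scores then satisfy
$$\sum_{i\sim j}(\mathbf EU_{ij})^+\le C/\eta+\eta Q+CT/L.$$

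Now $\mathbf EU_{ij}=\langle\ell_i-\ell_j,z^i\rangle/K_0$, where $z^i\in\mathbb R_+^Y$ is the expected sum of $p_iz$ over the epochs. Apply (3) to each $z^i$ and sum (6) over the epochs. The regret is at most
$$C(1/\eta+\eta Q+T/L+L)-\frac{Q}{3\gamma L}.$$
For small $c$, the coefficient of $Q$ is negative. □

We construct duels from two simple devices.

A *peek* at $f\in\sum_rO_r$ takes one round $t$. Write $f=\sum_rg_r$ with $g_r\in O_r$ depending linearly on $f$. Play a uniformly random arm $r$ and return $Kg_r(y_t)$. This is an unbiased estimate of $f(y_t)$, bounded by $C\|f\|$.

A *schedule* is a sequence of arms for $I$, drawn in advance, that has $O(1)$ changes and leaves $A$ in at most one round. Its *mirror image* treats each stay at an arm with cost $a\ell_i+(1-a)\ell_j$ as follows: it stays at $j$ with probability $a$, and at $i$ otherwise. To play a schedule *fairly*, toss a coin. On heads follow the schedule, and on tails follow its mirror image with empty stock. The resulting gain is half the expected trading profit of the schedule, up to $O(1)$.

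**Lemma 7.**

*(i) For every nonempty subinterval $I'\subseteq I$, one can achieve gain at least $\frac c{|I'|}\big(\sum_{t\in I'}d(y_t)\big)^2-C$.*

*(ii) If $d\in O_r$ for some $r\in A$, there are $C$-duels of every length.*

**Proof.** (i) Choose $s\in I'$ uniformly and peek at $d$ in round $s$. The result $\hat d$ satisfies $|\hat d|\le C_1$. For the rest of $I'$, play $j$ with probability $\frac12+\hat d/(2C_1)$ and $i$ otherwise. In all other rounds, play one of $i,j$ chosen by a single fair coin. Up to $O(1)$, the gain is
$$\frac1{2C_1|I'|}\sum_{s<t\text{ in }I'}d(y_s)d(y_t)=\frac{\big(\sum_{I'}d(y_t)\big)^2-\sum_{I'}d(y_t)^2}{4C_1|I'|}.$$

(ii) With probability $\frac12$, use (i) with $I'=I$. Otherwise play the constant schedule $r$ fairly. Return $4\sum_Id(y_t)$ if this schedule is followed, and $0$ in all other cases. Then $\mathbf E\hat D^2=4(\sum_Id(y_t))^2$, and Definition 5 holds. □

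The next lemma is the main step of the upper bound. It turns a sequence that allows little trading profit into an admissible one. From now on,
$$J=2+\ln h,\qquad\alpha=1-1/J.$$
Note that $h^\alpha\ge h/e$, and that $\operatorname{Re}w^\alpha\ge|w^\alpha|/J$ for $w\in\mathbb H$.

**Lemma 8.** *Let $h=\lceil\sqrt l\rceil$ and $G\ge1$. Let $(x_t)$ be a random sequence in $V$ with $\|x_t\|\le C$, vanishing outside $\{1,\dots,l\}$. Put*
$$R(n)=\frac1l\mathbf E\sum_tx_{t+n}x_t^\top,\qquad\bar x_\tau=\frac1h\sum_{t=\tau+1}^{\tau+h}x_t.$$
*Suppose that*
$$|m_r^\top(R(n+1)-R(n))o|\le CG\|o\|/l\qquad(n\ge1,\ r\in A,\ o\in O_r).\tag{7}$$
*Then there is an admissible $X$ such that, for $a=0,\dots,K$,*
$$W_a:=\frac1l\mathbf E\sum_{\tau\in\mathbb Z}(\bar x_{\tau+ah}-\bar x_\tau)(\bar x_{\tau+ah}-\bar x_\tau)^\top\preceq CJ^2G\,\Sigma_h(X).$$

**Proof.** The matrix $S(\omega)=\sum_{n\in\mathbb Z}R(n)e^{\mathrm in\omega}$ is an expected periodogram, so $S(\omega)\succeq0$. For $u\in\mathbb H$ and $s=h(1-z)$, define
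$$k_u(z)=\frac1{u+s+1/s}=\sum_{n\ge0}k_{u,n}z^n.$$
On the closed unit disc, $\operatorname{Re}k_u\ge0$ and $|k_u|\le1/\operatorname{Re}u$. For $w\in\mathbb H$, put $u=(1+hw)^\alpha$ and
$$\Psi_0(w)=h\sum_{n\ge0}k_{u,n}R(n)=\frac h{2\pi}\int_{-\pi}^\pi k_u(e^{-\mathrm i\omega})S(\omega)\,d\omega.$$
This function is analytic and real on the real axis, and $\operatorname{Her}\Psi_0\succeq0$. At $w=1$ we have $u\ge h/e$, so $\|\Psi_0(1)\|\le C$.

*The constraints hold approximately.* Write $u=\kappa+1/\kappa$. Then $\operatorname{Re}u=(|\kappa|+1/|\kappa|)\cos\arg\kappa$. Also $|\kappa|+1/|\kappa|\le|u|+2\le3|u|$ and $\operatorname{Re}u\ge|u|/J$. Hence $\cos\arg\kappa\ge1/(3J)$. Expand
$$\frac{k_u(z)}{1-z}=\frac h{(s+\kappa)(s+1/\kappa)}=\sum_{n\ge0}e_nz^n.$$
The absolute values of the Taylor coefficients of $1/(s+\kappa)$ sum to $1/(|h+\kappa|-h)\le1/\operatorname{Re}\kappa$, and likewise for $1/\kappa$. Therefore $\sum|e_n|\le9hJ^2$. Moreover, $|e_0|=|k_u(0)|\le1/h$. Summation by parts gives
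$$\Psi_0(w)=h\sum_{n\ge0}e_n(R(n)-R(n+1)).$$
By (7) and $h^2\le4l$, we obtain $|m_r^\top\Psi_0(w)o|\le CJ^2G\|o\|$, uniformly in $w$.

*They can be made exact.* Consider the space of matrices $B$ on $V$ with $m_r^\top Bo=0$ for all $r\in A$, $o\in O_r$. Let $E(w)$ be the component of $\Psi_0(w)$ orthogonal to this space. It is analytic and real on the real axis. By the preceding bound, $\|E(w)\|\le B_0$ for some $B_0=CJ^2G$. Put
$$\Psi_1=\Psi_0-E+B_0\Pi_V.$$
Then $\operatorname{Her}\Psi_1\succeq\operatorname{Her}\Psi_0$, every $m_r^\top\Psi_1o$ is constant, and $\operatorname{tr}\Psi_1(1)\le CB_0$. Thus $\Psi_1/(CB_0)$ is admissible. The corresponding sequence $X$ satisfies
$$\tfrac1h\operatorname{Her}\Psi_0(\tfrac1h)\preceq CJ^2G\,\Sigma_h(X).$$

*Comparison with $W_a$.* At $w=1/h$ we have $u\in[1,2]$. On the unit circle this gives $\operatorname{Re}k_u\ge\frac1{16}\min(|s|,1/|s|)^2$. By Parseval's identity, with $z=e^{-\mathrm i\omega}$,
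$$W_a=\frac1{2\pi}\int_{-\pi}^\pi\Big|\frac{(1-z^h)(1-z^{ah})}{h(1-z)}\Big|^2S(\omega)\,d\omega.$$
The modulus in this integral is at most $\min(K|s|,4/|s|)$. Hence $W_a\preceq\frac Ch\operatorname{Her}\Psi_0(\frac1h)$. □

**Lemma 9.** *Suppose that $d\notin O_r$ for all $r\in A$. For every $l$, there is a $\gamma$-duel of length $l$ with $\gamma=CJ^2l\,\nu_{ij}(h)$, where $h=\lceil\sqrt l\rceil$.*

**Proof.** Take $I=\{1,\dots,l\}$ and write $\nu=\nu_{ij}(h)\ge c/h$. By separation, there is a vector $d'$ with $\langle d,d'\rangle=1$ that is orthogonal to $\mathbf 1$, and to $O_r$ and $m_r$ for every trading arm in $A$. For $t\in I$, put
$$d_t=d(y_t),\qquad x_t=\delta_{y_t}-q-d_td'\in V.$$
Set both to zero outside $I$, and define $\bar d_\tau$ like $\bar x_\tau$. Let $O_r^0=O_r\cap q^\perp$. For $f\in O_r^0$ and $t\in I$,
$$f(y_t)=\langle f,x_t\rangle+\langle f,d'\rangle d_t.\tag{8}$$

*The estimate.* Let $\mathcal F$ be the compact convex set of families $f=(f_r)_{r\in A}$ with
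$$f_r\in O_r^0,\qquad\|f_r\|^2\le C_2h\nu,\qquad\|f_0\|^2\le C_2\nu,\qquad\text{where }f_0=d-\sum_{r\in A}f_r.$$
The constant $C_2$ is chosen below. List the arms of $A$ as $r(0),\dots,r(k-1)$. Let $\tau$ be uniform on the $l'=l+kh$ integers $1-kh,\dots,l$, and put $I_a=I\cap(\tau+ah,\tau+(a+1)h]$. Each round of $I$ belongs to $I_a$ with probability $h/l'$. Given $f\in\mathcal F$, the duel does one of three things.

- With probability $\frac14$, it plays fairly the schedule that uses $r(a)$ on $I_a$ and $i$ elsewhere. If the schedule is followed, it returns $\frac{8l'}h\sum_a\sum_{t\in I_a}f_{r(a)}(y_t)$.
- With probability $\frac14$, it plays fairly the schedule that peeks at $f_0$ in a uniformly random round and uses $i$ elsewhere. If the schedule is followed, it returns $8l$ times the result.
- With probability $\frac12$, it plays one of the bets described below.

Unless stated otherwise, it returns $0$. The estimate is unbiased, and $|\hat D|\le Cl\sqrt{h\nu}\le\gamma l$. Since $\langle d,x_t\rangle=0$,
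$$\sum_a\langle f_{r(a)},\bar x_{\tau+ah}\rangle=\sum_a\langle f_{r(a)},\bar x_{\tau+ah}-\bar x_\tau\rangle-\langle f_0,\bar x_\tau\rangle.$$
Together with (8), this shows that for any distribution of the outcomes,
$$\mathbf E\hat D^2\le Cl^2\Big(\sum_af_{r(a)}^\top W_af_{r(a)}+\nu+\nu\,\frac hl\,\mathbf E\sum_{\tau\in\mathbb Z}\bar d_\tau^{\,2}\Big).\tag{9}$$

*The bets.* The first bet applies Lemma 7(i) to the random interval $I_0$. If $I_0$ is empty, it plays $i$ or $j$ according to a fair coin. Its gain is at least $c\frac hl\sum_\tau\bar d_\tau^{\,2}-C$.

The other bets are indexed by a trading arm $r\in A$, an element $o$ of a fixed basis of $O_r^0$ with values in $[-1,1]$, a lag $1\le n\le l$, and a sign. Such a bet plays the constant schedule $r$ fairly. In each round $t<l$, it holds a unit with probability $\frac12(1\pm\langle o,x_{t-n}\rangle)$. This is feasible because $\langle o,x_s\rangle=o(y_s)$ for $s\in I$. The price increments are $\langle m_r,x_{t+1}-x_t\rangle$. The expected gain is therefore
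$$\pm\tfrac l4\,m_r^\top(R(n+1)-R(n))o+O(1).$$

*Choice of the parameters.* We need an $f\in\mathcal F$ and a distribution over the bets such that $\mathbf E\hat D^2/(\gamma l)-\text{gain}\le C$ for all outcome sequences. This expression is convex and continuous in the parameters, and $Y^l$ is finite. By the minimax theorem [16], it suffices to find such parameters for each fixed distribution on $Y^l$.

Fix a distribution. Let $G$ be the maximum of $1$ and the largest expected gain of a bet. Then (7) holds, $\frac hl\mathbf E\sum_\tau\bar d_\tau^{\,2}\le CG$, and the best bet gains at least $G-C$. Take $X$ from Lemma 8. The matrix
$$\Sigma=\tfrac12\Sigma_h(X)+\frac{\Pi_V}{2h|Y|}$$
also comes from an admissible sequence, so $\mathcal V(\Sigma)\le\nu$.

Take a minimizer in the definition of $\mathcal V(\Sigma)$, and subtract $\langle f_r,q\rangle\mathbf 1$ from each $f_r$. Then $f_r\in O_r^0$ and
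$$\sum_{r\in A}f_r^\top\Sigma_h(X)f_r\le2\nu,\qquad\|\Pi_Vf_r\|^2\le Ch\nu,\qquad\|f_0\|^2\le C\nu.$$
Since $d\notin O_r$, the map $\Pi_V$ is injective on $O_r^0$. Hence $f\in\mathcal F$ for a constant $C_2$ that depends only on the game.

Now (9) and Lemma 8 give $\mathbf E\hat D^2\le Cl^2\nu J^2G$. If the constant in $\gamma$ is large enough, $\mathbf E\hat D^2/(\gamma l)\le G/2$. With the best bet, the duel gains at least $G/2-C$, as required. □

**Theorem 10.** *For an observable separated game with $K_0\ge2$ and every integer $h\ge1$,*
$$\Delta_T^*\le C\Big(\frac T{h^2}+h^2+(2+\ln h)^2h^4\nu(h)\Big).$$

**Proof.** Take $L=h^2$. By Lemmas 7 and 9 and Proposition 4, all pairs have duels of all lengths up to $L$ with $\gamma=C(1+J^2h^2\nu(h))$. Apply Lemma 6. □

## 3. The matching lower bound

In this section, $a\lesssim b$ means $a\le(C\log T)^Cb$. For Hermitian matrices it refers to the semidefinite order. We fix a pair of neighbours and an integer $h$ with $L=h^2\le T$.

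Let $\xi$ be a stationary Gaussian sequence in $V$ whose spectral density $S$ is continuous and positive definite on $V$. For a finitely supported sequence $g$ in $V$, put
$$\hat g(\omega)=\sum_tg_te^{\mathrm it\omega},\qquad\|g\|_S^2=\frac1{2\pi}\int_{-\pi}^\pi\hat g^*S^{-1}\hat g\,d\omega.$$
Inverses are taken on $V$. This is the Cameron–Martin norm. The variable $Z_g=\sum_t\langle a_t,\xi_t\rangle$ with $\hat a=S^{-1}\hat g$ satisfies $\mathbf E\xi_tZ_g=g_t$ and $\mathbf EZ_g^2=\|g\|_S^2$. The relative entropy between the laws of $\xi+g$ and $\xi-g$ is $2\|g\|_S^2$.

We first spread an admissible sequence over all time scales between $1$ and $L$.

**Lemma 11.** *Let $X$ be admissible and $\Sigma=\Sigma_h(X)$. There is a sequence $\xi$ as above with the following properties.*

*(i) $\mathbf E\|\xi_t\|^2\lesssim1$.*

*(ii) If $E\subseteq\{1,\dots,L\}$ is a union of $k$ intervals and $f\in\mathbb R^Y$, then $\|1_E\,\Sigma f\|_S^2\lesssim k\,f^\top\Sigma f$.*

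*(iii) Let $r\in A$ and $1\le t_1\le t<L$, and put*
$$e_{r,t}=\langle m_r,(1+1/L)\xi_{t+1}-\xi_t\rangle.$$
*The conditional expectation of $e_{r,t}$, given $(\xi_s)_{1\le s<t_1}$ and $(\Pi_{O_r}\xi_s)_{t_1\le s<t}$, has standard deviation $\lesssim1/(t-t_1+1)$.*

**Proof.** *Construction.* Let $\Psi$ be the admissible function of $X$, and define
$$p(z)=1+\frac1L-z,\qquad w(z)=\Big(\frac{(1+hp)(1+1/(hp))}h\Big)^\alpha,\qquad\Theta(z)=\Psi(w(z))+\Pi_V.$$
The arguments of $1+hp$ and $1+1/(hp)$ have opposite signs and modulus at most $|\arg p|$. Hence $|\arg w|\le\alpha|\arg p|$. It follows that $\Theta$ is analytic, with positive Hermitian part, on the domain
$$p\ne0,\qquad|\arg p|<\tfrac\pi2(1+\tfrac1J).$$
This domain contains the closed unit disc. It also contains the disc of radius $|p(z_0)|/J$ around each point $z_0$ of the unit circle.

The function $\Theta$ has real Taylor coefficients, and each $m_r^\top\Theta o$ is constant. By Herglotz's theorem, $H(\omega)=\operatorname{Her}\Theta(e^{\mathrm i\omega})$ is the spectral density of a sequence $X'$ satisfying (4). Let $\xi$ be obtained from $X'$ by the causal filter $1+1/(hp)$, where $z$ acts as the lag operator. Then
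$$S=\Big|1+\frac1{hp}\Big|^2H,\qquad e_{r,t}=\Big\langle m_r,\Big(1+\frac1L+\frac1h\Big)X'_{t+1}-X'_t\Big\rangle.$$
In particular,
$$\mathbf E\,e_{r,t}\langle o,\xi_s\rangle=0\qquad(s<t,\ o\in O_r).\tag{10}$$

*Estimates for the spectral density.* For $|\omega|\le\pi$, put
$$\lambda=|\omega|+1/L,\qquad\mu=\max\big(\lambda,1/(h^2\lambda)\big)\in[1/h,5],\qquad P(\omega)=\lambda S(\omega).$$
At $z=e^{\mathrm i\omega}$ we have $|p|\asymp\lambda$, $|w|\asymp\mu$ and $\operatorname{Re}w\ge|w|/J$. Also $\lambda|1+1/(hp)|^2\asymp\mu$, so $P\asymp\mu H$.

Use (2) to compare $w(e^{\mathrm i\omega})$ with the points $1/h$, $1$ and $w(e^{\mathrm i\omega'})$. Writing $\lambda'=|\omega'|+1/L$, we obtain
$$\Sigma\lesssim P(\omega)\lesssim\Pi_V,\qquad P(\omega')\lesssim\max(\lambda/\lambda',\lambda'/\lambda)^2P(\omega).\tag{11}$$

For a positive harmonic function on a disc of radius $\delta$, the derivatives of order $k\le5$ at the centre are at most $C\delta^{-k}$ times the value there. Apply this to $\operatorname{Re}x^*\Theta x$ with $\delta=|p|/J$. The scalar factor $|p+1/h|^2/|p|^2$ has $k$th derivative at most $C\lambda^{-k}$ times its value, because $|p+1/h|\ge|p|$. Thus
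$$\|S^{-1/2}S^{(k)}S^{-1/2}\|\lesssim\lambda^{-k}\qquad(k\le5).\tag{12}$$

*Proof of (i) and (ii).* Part (i) follows from (11) and $\int d\omega/\lambda\lesssim1$.

By (11), $\Sigma P^{-1}\Sigma\lesssim\Sigma$. For (ii) it therefore suffices to show $\int\lambda|\hat1_E|^2\lesssim k$. By Parseval's identity, the frequencies $|\omega|\le\pi/L$ contribute $O(1)$. For a power of two $N\le L$, consider the band $\pi/(2N)\le|\omega|\le\pi/N$. On it, $\lambda\le5/N$ and $|1-e^{\mathrm iN\omega}|^2\ge2$. Its contribution is thus at most
$$\frac CN\sum_t\big(1_E(t)-1_E(t-N)\big)^2\le Ck.$$
There are $O(\log T)$ bands.

*Proof of (iii).* Let $\Gamma(n)=\mathbf E\,\xi_{t+1+n}e_{r,t}$. Its Fourier transform is $F=\bar pSm_r$. For a power of two $N\le2L$, put
$$\|x\|_N=\|P(1/N)^{-1/2}x\|,\qquad\kappa(\omega)=\max\big(N\lambda,1/(N\lambda)\big).$$
By (11), $\|P(1/N)^{-1/2}S^{1/2}\|\lesssim\kappa\lambda^{-1/2}$ and $\|S^{1/2}m_r\|\lesssim\lambda^{-1/2}$. With (12) and the product rule, this gives
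$$\|F^{(k)}(\omega)\|_N\lesssim\lambda^{-k}\kappa(\omega)\qquad(k\le5).$$

Let $\nabla$ be the difference operator. We claim that
$$\|\nabla^k\Gamma(n)\|_N\lesssim N^{-1-k}\qquad(k\le2,\ |n|\ge N/4).\tag{13}$$
For $N\le8$ this holds for all $n$, since $\int\kappa\lesssim1$. Otherwise, write
$$\nabla^k\Gamma(n)=\frac1{2\pi}\int e^{-\mathrm in\omega}(e^{-\mathrm i\omega}-1)^kF(\omega)\,d\omega.$$
Split the integrand with a fixed smooth function of $N\omega$ that equals $1$ for $|\omega|\le1/N$ and $0$ for $|\omega|\ge2/N$. The low frequency part has norm
$$\lesssim N^{-k}\int\frac{d\omega}{N\lambda}\lesssim N^{-1-k}.$$
In the other part, integrate by parts five times on the circle. Its norm is
$$\lesssim N^{-5}\int_{1/N}^\pi\omega^{k-5}\,N\omega\,d\omega\le CN^{-1-k}.$$
This proves (13).

Fix a smooth function $\phi$ supported in $[\frac12,2]$ such that $\sum_{N=1,2,4,\dots}\phi(x/N)=1$ for $x\ge1$. Let $g_N(n)=\phi(-n/N)\Gamma(n)$. By (13), $\sum_n\|g_N(n)\|_N\lesssim1$ and $\sum_n\|\nabla^2g_N(n)\|_N\lesssim N^{-2}$. Hence $\|\hat g_N(\omega)\|_N\lesssim\min(1,|N\omega|^{-2})$. Using (11) once more,
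$$\|g_N\|_S^2\lesssim\int\lambda\kappa^2\min(1,|N\omega|^{-4})\,d\omega\lesssim N^{-2}\int\frac{d\omega}\lambda\lesssim N^{-2}.$$

Let $g$ be the sum of the $g_N$ with $(t-t_1+2)/2\le N\le2L$, regarded as a function of the time $s=t+1+n$. Then $\|g\|_S\lesssim1/(t-t_1+1)$. For $1\le s<t_1$, it agrees with $\Gamma$. For $t_1\le s<t$, it is a scalar multiple of $\Gamma$, so both are orthogonal to $O_r$ by (10).

Thus $Z_g$ and $e_{r,t}$ have the same covariances with all conditioning variables. All these variables are jointly Gaussian, so the two conditional expectations coincide. Their standard deviation is at most $\|g\|_S$. □

**Theorem 12.** *For every game with storage and $K_0\ge2$, there is a constant $C_3$ with the following property. If $T$ is large, $h\le T^{1/4}$ and $h^6\nu(h)\ge T(\log T)^{C_3}$, then $\Delta_T^*\ge cT/h^2$.*

**Proof.** Choose a pair and an admissible $X$ such that $\Sigma=\Sigma_h(X)$ has $\nu':=\mathcal V(\Sigma)\ge\nu(h)/2$. By Proposition 4, $\nu'\ge c/h$, and the hypothesis forces $h\ge T^{1/6}$ for large $T$.

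*The direction of the gap.* Let $(f_r)$ attain $\mathcal V(\Sigma)$, and put $f_0=d-\sum_{r\in A} f_r$. The optimality conditions are $\Sigma f_r-f_0\perp O_r$. They give $f_0\perp\mathbf 1$ and
$$\langle d,f_0\rangle=\|f_0\|^2+\sum_{r\in A}f_r^\top\Sigma f_r=\nu'.$$
Consequently, $v=f_0/\nu'$ satisfies
$$v\perp\mathbf 1,\qquad\langle d,v\rangle=1,\qquad\|v\|^2\le1/\nu',\qquad\Pi_{O_r}v=\Pi_{O_r}\Sigma f_r/\nu'\quad(r\in A).\tag{14}$$

*The adversary.* Split time into segments of length $L$. In each segment use an independent copy of the sequence $\xi$ of Lemma 11. Let $\zeta_t$ be independent standard Gaussian vectors in $\mathbf 1^\perp$, and let $\chi$ be a random sign. With $\varepsilon=1/L$ and $\sigma=(\log T)^{-C_4}$, put
$$q_t=q+\chi\varepsilon v+\sigma(\xi_t+\zeta_t).$$
Given these vectors, draw the $y_t$ independently from $q_t$. If $q_t$ is not a probability vector, use $q$ instead.

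By Gaussian tail bounds, there is an event of probability at least $1-T^{-10}$ on which all $\|\xi_t\|$ and $\|\zeta_t\|$ are $\lesssim1$, and all conditional expectations in Lemma 11(iii) have absolute value $\lesssim1/(t-t_1+1)$. By the Cauchy–Schwarz inequality, the complement contributes $O(1)$ to each expected cost or profit below. Also $\|\varepsilon v\|\le Ch^{-3/2}$. For large $C_4$ and $T$, all $q_t$ are therefore probability vectors on this event.

Up to $O(1)$ in the regret, we may consequently use the following Gaussian game. The learner observes $\Pi_{O_{r_t}}q_t$, from which it can simulate its signal. Costs and prices are replaced by their inner products with $q_t$.

Let $M$ be the number of arm changes plus the number of rounds spent outside $A$. Let $\mathbf P_+$ and $\mathbf P_-$ be the laws of the arms and observations given $\chi=1$ and $\chi=-1$.

*Arm costs and fees.* Compare with arm $j$ if $\chi=1$, and with arm $i$ otherwise. The contribution of $\zeta_t$ has mean zero, since $r_t$ is independent of it. Apart from this contribution, an arm with $\ell_r=\ell_j+ad$, $0\le a\le1$, has regret $\varepsilon a$ if $\chi=1$ and $\varepsilon(1-a)$ if $\chi=-1$. Here we used $\xi_t\perp d$. An arm outside $A$ has regret at least a positive constant. For some $0<c_1\le1$, the expected regret before trading is thus at least
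$$\frac{\varepsilon T}2\big(1-\|\mathbf P_+-\mathbf P_-\|_{\mathrm{TV}}\big)+c_1\mathbf EM-C.\tag{15}$$

*Trading profit.* The term $\chi\varepsilon v$ cancels in price increments. The terms with $\zeta$ have mean zero, because $(r_t,b_t)$ is independent of $\zeta_t$ and $\zeta_{t+1}$. Each round outside $A$ and each last round of a segment contributes $\lesssim\sigma$.

In every other round, the remaining price increment is $\sigma e_{r_t,t}$, up to an error $\lesssim\sigma/L$. Cut the learner's stays at the segment boundaries. Consider the event that the current stay began at time $t_1$, uses arm $r$, and has $b_t=1$. It is determined by the conditioning variables of Lemma 11(iii) and by randomness independent of the current copy of $\xi$. On this event we may therefore replace $e_{r,t}$ by its conditional expectation.

Summing the harmonic series, each stay contributes $\lesssim\sigma$. The expected profit is $\lesssim\sigma(\mathbf EM+T/L)$, up to $O(1)$. Fix $C_4$ so large that it is at most
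$$\frac{c_1}8(\mathbf EM+T/L)+C.\tag{16}$$

*Information.* First let the arms be a fixed sequence. By (14), the term $\varepsilon v$ has the same effect on the observations as the following shift of the noise. If $r_t\in A$, add $\varepsilon\Sigma f_{r_t}/(\sigma\nu')$ to $\xi_t$. Otherwise add $\varepsilon v/\sigma$ to $\zeta_t$. Apply Lemma 11(ii) to each arm in each segment, and use $f_r^\top\Sigma f_r\le\nu'$ and (14). The relative entropy of the observations is
$$\lesssim\frac{\varepsilon^2}{\sigma^2\nu'}\Big(M+\frac TL\Big).\tag{17}$$

Now let the arms be chosen adaptively. Given the earlier observations and $r_1,\dots,r_t$, the next observation has the same conditional law as for this fixed sequence of arms. That law is Gaussian. Its covariance does not depend on $\chi$. The covariance and the difference of the two means depend only on $r_1,\dots,r_t$. So each term in the chain rule for relative entropy is a function of the arms alone, and along any sequence of arms these terms sum to the relative entropy for that fixed sequence. Hence $\mathrm{KL}(\mathbf P_+\|\mathbf P_-)$ is bounded by (17) with $M$ replaced by $\mathbf E_+M\le2\mathbf EM$.

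*Conclusion.* If $\mathbf EM\ge T/L$, the claim follows from (15) and (16). Otherwise,
$$\mathrm{KL}(\mathbf P_+\|\mathbf P_-)\lesssim\frac T{\sigma^2h^6\nu(h)}.$$
For large $C_3$, the relative entropy is at most $\frac12$. By Pinsker's inequality, so is the total variation distance. Then (15) and (16) give regret at least $T/(8L)-C$. □

**Proof of Theorem 1.** If one arm is always cheapest, playing it with empty stock has regret zero. Constant outcomes show that $\Delta_T^*\ge-C$. Otherwise, by (3), there is a pair of neighbours.

If the game is not observable, some pair admits a vector $v\perp\sum_rO_r$ with $\langle d,v\rangle=1$. Draw the outcomes independently from $q+\chi\varepsilon v$, where $\varepsilon$ is a small constant. The signals carry no information about $\chi$, and the expected trading profit is zero. As in (15), the regret is at least $\varepsilon T/2-C$.

In the remaining case, Theorem 10 gives $\Delta_T^*\le C\rho_T\log^2T$, since the minimizing $h$ satisfies $h^2\le\rho_T\le T+C$. For the lower bound we distinguish two cases.

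If $\nu=0$, then $\rho_T\asymp\sqrt T$. Draw the outcomes independently from $q$. Every learner has expected cost at least $T\langle\ell_i,q\rangle-C$. The better of $i$ and $j$ has expected cost $T\langle\ell_i,q\rangle-\mathbf E(\sum_td(y_t))^+$. The central limit theorem gives $\Delta_T^*\ge c\sqrt T$ for large $T$.

Otherwise $c/h\le\nu(h)\le C$. Let $h$ be the least integer with $h^6\nu(h)\ge T(\log T)^{C_3}$. For large $T$ we have $2\le h\le T^{1/4}$. Evaluating the definition of $\rho_T$ at $h-1$ gives $\rho_T\lesssim T/h^2$. Theorem 12 completes the proof. □

## 4. The rates that occur

We now evaluate $\nu$ for a two-armed bandit with a linear market. The outcomes are $(y,y^*)\in\{-1,1\}^k\times\{-1,1\}$. Take finitely many pairs $u_r\in\{0,1\}^k$, $a_r\in\mathbb R^k$, with $u_1=(1,0,\dots,0)$. Arm $r$ has cost $y^1$, signal $\langle u_r,y\rangle$ and price $\langle a_r,y\rangle$. One further arm $*$ has cost $y^*$, signal $y^*$ and price $0$.

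There is a single pair of neighbours, with $d=y^1-y^*$, and $A$ contains all arms. The game is observable. It is separated because no trading arm has a signal or price involving $y^*$.

For a linear space $\mathcal S$ of real $k\times k$ matrices, let $\nu_{\mathcal S}(h)$ be the supremum of $\Sigma_h(Z)_{11}$. Here $Z$ ranges over the stationary Gaussian sequences in $\mathbb R^k$ with $\mathbf E\|Z_0\|^2\le1$ and $\mathbf EZ_nZ_0^\top\in\mathcal S$ for all $n\ge1$.

**Lemma 13.** *This game has $\nu\asymp\nu_{\mathcal S}$, where $\mathcal S=\{R:a_r^\top Ru_r=0\text{ for all }r\}$.*

**Proof.** Let $X$ be admissible, and let $Z_t$ have the coordinates $\langle y^1,X_t\rangle,\dots,\langle y^k,X_t\rangle$. Its covariances at positive lags lie in $\mathcal S$, and $\mathbf E\|Z_0\|^2\le C$. Since $X_t\perp d$, we also have $\langle y^*,X_t\rangle=Z_t^1$. The choice $f_1=y^1$, $f_*=-y^*$, with all other $f_r=0$, gives $\nu\le C\nu_{\mathcal S}$.

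Conversely, given $Z$, put
$$X_t(y,y^*)=2^{-k-1}\big(\langle Z_t,y\rangle+Z_t^1y^*\big).$$
Then $X_t\in V$ and $\mathbf E\|X_0\|^2\le1$. If $o$ is a function of $\langle u_r,y\rangle$, then by symmetry $\langle o,X_t\rangle$ is a fixed multiple of $\langle u_r,Z_t\rangle$. So $X$ is admissible.

In the definition of $\mathcal V$, write $f_*=b_0+by^*$. No other $f_r$ involves $y^*$. With $\kappa=\Sigma_h(Z)_{11}\le1$, we obtain
$$\mathcal V(\Sigma_h(X))\ge\min_b\{\kappa b^2+(1+b)^2\}\ge\kappa/2.\qquad\square$$

**Proof of Theorem 2.** Let $Q_\psi$ be the rotation of the plane by $\psi$. The game $G_\psi$ is the case $k=2$, with $u_r=(1,0),(0,1),(1,1)$ and $a_r=Q_\psi u_r$. The three conditions defining $\mathcal S$ say that $Q_\psi^\top R$ is antisymmetric. Hence
$$\mathcal S=\mathbb R\,Q_{-\varphi},\qquad\varphi=\pi/2-\psi.$$
Put $\beta=2\psi/\pi$. We show that $\nu_{\mathcal S}(h)\asymp h^{\beta-1}$.

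For the upper bound, the function belonging to $Z$ has the form $\Psi(w)=R(0)+F(w)Q_{-\varphi}$. Here $F$ is a scalar analytic function, real on the real axis, with $F(1)=0$. If $\psi=0$, then $\Psi(1/h)_{11}=R(0)_{11}\le1$.

Let $\psi>0$. The eigenvalues of $Q_{-\varphi}$ are $e^{\pm\mathrm i\varphi}$. Testing $\operatorname{Her}\Psi\succeq0$ on its unit eigenvectors gives $\operatorname{Re}(Fe^{\pm\mathrm i\varphi})\ge-1$. Therefore $F_1=F+2/\cos\varphi$ takes its values in the sector $|\arg F_1|<\psi$, and $F_1^{1/\beta}$ has positive real part. Harnack's inequality on the real axis yields $F_1(1/h)\le h^\beta F_1(1)$. Thus
$$\Psi(1/h)_{11}\le1+F(1/h)\cos\varphi\le2h^\beta.$$
In both cases, (1) gives $\nu_{\mathcal S}(h)\le2h^{\beta-1}$.

For the lower bound, take
$$\Psi(w)=\tfrac14\big(\mathrm{Id}+w^{-\beta}Q_{-\varphi}\big).$$
Its Hermitian part is positive, because $Q_{-\varphi}$ is normal and $|\arg w^{-\beta}|+\varphi\le\pi/2$. Also $\operatorname{tr}\Psi(1)\le1$, and its nonconstant part is a scalar function times $Q_{-\varphi}$. Herglotz's theorem and (1) give
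$$\nu_{\mathcal S}(h)\ge\frac{1+h^\beta\sin\psi}{4h}\ge ch^{\beta-1}.$$

By Lemma 13,
$$\rho_T\asymp\min_h\{T/h^2+h^{3+\beta}\}\asymp T^{\frac{3+\beta}{5+\beta}}.$$
Theorem 1 now gives the stated rate.

Multiplying all prices by a positive number does not change $\mathcal S$. The integer prices in Theorem 2 therefore have the exponent belonging to $\psi=\arctan2$. For this angle,
$$e^{\mathrm i\pi\beta}=\frac{-3+4\mathrm i}5.$$
This number is not an algebraic integer, hence not a root of unity. So $\beta$ is irrational. The Gelfond–Schneider theorem [4] states that every value of $a^b$ is transcendental if $a\ne0,1$ is algebraic and $b$ is algebraic and irrational. Since $e^{\mathrm i\pi\beta}$ is an algebraic value of $(-1)^\beta$, the number $\beta$ is transcendental. So is $(3+\beta)/(5+\beta)$. □

The extremal problem in Theorem 1 arises for every linear constraint on the covariances.

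**Corollary 14.** *For every linear space $\mathcal S_0$ of real $k\times k$ matrices, there is a game with storage whose minimax regret is*
$$\tilde\Theta\Big(\min_h\{T/h^2+h^4\nu_{\mathcal S_0}(h)\}\Big).$$

**Proof.** Use Lemma 13 in dimension $k^2$, and divide matrices into blocks of size $k\times k$. Conditions $a^\top Ru=0$ with unit vectors make the off-diagonal blocks vanish. To make the diagonal blocks equal, let $u$ be the sum of two corresponding unit vectors in different blocks, and let $a$ be a difference of the same kind.

Finally, for each $B$ in a basis of $\mathcal S_0^\perp$, take $u=(e_1,\dots,e_k)$ and $a=(Be_1,\dots,Be_k)$, where $e_1,\dots,e_k$ is the standard basis. This imposes $\operatorname{tr}(B^\top R_0)=0$ on the common diagonal block $R_0$. Hence
$$\mathcal S=\{\operatorname{diag}(R_0,\dots,R_0):R_0\in\mathcal S_0\}.$$
Projecting onto the first block, and conversely taking $k$ independent copies, shows that $\nu_{\mathcal S}\asymp\nu_{\mathcal S_0}$. The term $h^2$ in $\rho_T$ can be dropped because $\nu_{\mathcal S_0}(h)\ge1/h$. □

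If the learner sees the prices it pays, the list of rates is finite again.

**Corollary 15.** *In the last case of Theorem 1, suppose that $m_r\in O_r$ for every arm. Then the regret exponent is $\frac12$, $\frac35$ or $\frac23$.*

**Proof.** Fix a pair with $\nu_{ij}\ne0$. Let $U$ be the subspace of $V$ orthogonal to all $m_r$ with $r\in A$. A sequence that is constant in time and has covariance $\Pi_U/|Y|$ is admissible. If $\mathcal V(\Pi_U)>0$, this gives $\nu_{ij}\asymp1$.

Otherwise $d=\sum_{r\in A}f_r$, where each $f_r\in O_r$ is a linear combination of $\mathbf 1$, $d$ and the prices of the arms in $A$. By (4) with $o=m_r$, every admissible $X$ makes $\langle m_r,X_t\rangle$ an uncorrelated sequence. Its moving average has variance at most $C/h$. With Proposition 4, this gives $\nu_{ij}\asymp1/h$.

Thus $\nu=0$, $\nu\asymp1/h$ or $\nu\asymp1$, and Theorem 1 gives the three exponents. □

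## References

[1] P.-O. Amblard, J.-F. Coeurjolly, F. Lavancier, A. Philippe, Basic properties of the multivariate fractional Brownian motion, Séminaires et Congrès 28 (2013).

[2] R. Arora, O. Dekel, A. Tewari, Online bandit learning against an adaptive adversary: From regret to policy regret, in: International Conference on Machine Learning (ICML), 2012.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund, R.E. Schapire, The nonstochastic multiarmed bandit problem, SIAM Journal on Computing 32 (2002) 48–77.

[4] A. Baker, Transcendental Number Theory, Cambridge University Press, 1975.

[5] G. Bartók, D.P. Foster, D. Pál, A. Rakhlin, C. Szepesvári, Partial monitoring: Classification, regret bounds, and algorithms, Mathematics of Operations Research 39 (2014) 967–997.

[6] N. Cesa-Bianchi, T. Cesari, R. Colomboni, E. Esposito, F. Fusco, T. Koren, The price of partial information with switching costs: A complete characterization for feedback graphs, arXiv:2606.03851, 2026.

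[7] D.P. de Farias, N. Megiddo, Combining expert advice in reactive environments, Journal of the ACM 53 (2006) 762–799.

[8] O. Dekel, J. Ding, T. Koren, Y. Peres, Bandits with switching costs: $T^{2/3}$ regret, in: ACM Symposium on Theory of Computing (STOC), 2014.

[9] O. Dekel, J. Ding, T. Koren, Y. Peres, Online learning with composite loss functions, in: Conference on Learning Theory (COLT), 2014.

[10] U. Feige, T. Koren, M. Tennenholtz, Chasing ghosts: Competing with stateful policies, in: IEEE Symposium on Foundations of Computer Science (FOCS), 2014.

[11] D.P. Foster, A. Rakhlin, No internal regret via neighborhood watch, in: International Conference on Artificial Intelligence and Statistics (AISTATS), 2012.

[12] C. Gan, Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret, arXiv:2611.29438, 2026.

[13] E.J. Hannan, Multiple Time Series, Wiley, 1970.

[14] T. Lattimore, Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret, in: Conference on Learning Theory (COLT), 2022.

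[15] J. Poland, Nonstochastic bandits: Countable decision set, unbounded costs and reactive environments, Theoretical Computer Science 397 (2008) 77–93.

[16] M. Sion, On general minimax theorems, Pacific Journal of Mathematics 8 (1958) 171–176.
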